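# A short proof of the large sample asymptotics for the ensemble Kalman filter

Claude

*Autonomous unpublished manuscript*

**Abstract:** Le Gland, Monbet and Tran have shown that the empirical distribution of the ensemble Kalman filter (EnKF) has a deterministic limit as the ensemble size $N$ grows, almost surely and in $\mathbb L^p$ with rate $1/\sqrt N$. Their proof couples the ensemble with $N$ independent copies of the limiting process and estimates the distance between the two systems. We prove both statements, under the same assumptions, without any such estimate. If each element carries all its simulated noises from the start, the EnKF becomes a deterministic transformation of one i.i.d. sample. Convergence on test functions then propagates from each step to the next: the forecast step is a change of test function, and the analysis step reduces to one pointwise inequality. A single induction gives the existence of the limit, almost sure convergence and the rate.

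**Key-words:** ensemble Kalman filter (EnKF), mean–field interaction, law of large numbers, rate of convergence.

## 1 Introduction

In the ensemble Kalman filter [7, 2], a population of simulated states is driven by the model and corrected at each observation, with a gain computed from its own empirical covariance matrix. The shared gain makes the elements dependent, so that the law of large numbers does not apply to them directly.

The large sample limit was obtained by Mandel, Cobb and Beezley [13] for linear Gaussian models, without a rate. Le Gland, Monbet and Tran [12, Theorems 5.1 and 5.2] obtained almost sure convergence and the rate $1/\sqrt N$ for locally Lipschitz drift functions with polynomial growth. Calvello, Monmarché, Stuart and Vaes [3] give a more concise proof of the rate for globally Lipschitz coefficients. Extensions include non–Gaussian models [11], square root filters [10] and transport filters [8]. These works compare each element with an independent substitute driven by the same noises, and propagate moment bounds and bounds on the difference.

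Here we prove the two theorems of [12] by using their conclusion, on a larger space, as the induction hypothesis. The ingredients have precedents. Viewing a particle system as a deterministic function of the empirical distribution of its inputs is an idea of Tanaka [14], see also [4]. Induction over a class of test functions is customary for particle filters [5], and the class used below serves this purpose for message passing algorithms [1], including those with estimated parameters [9]. Replacing the empirical gain by its limit in a single analysis step is done in [6, Theorem 11], and identity (5) below comes from [12]. The contribution is the combination, which we have not found in the literature on the EnKF.

### 1.1 EnKF as an interacting particle system

The state in $\mathbb R^m$ and the observation in $\mathbb R^d$ follow the model

$$X_k=f_k(X_{k-1})+W_k\ ,\qquad Y_k=H_k\,X_k+V_k\ ,$$

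where $X_0\sim\eta_0$, $W_k\sim\mathcal N(0,Q_k)$ and $V_k\sim\mathcal N(0,R_k)$ are all independent, and $R_k$ is invertible. For $i\ge1$, let $(X_0^{i,f},(W_k^i)_{k\ge1},(V_k^i)_{k\ge0})$ be independent simulated copies of these inputs. The EnKF of size $N$ uses the first $N$ copies. Its forecast and analysis elements are

$$X_k^{i,f}=f_k(X_{k-1}^{i,a})+W_k^i\ ,\qquad X_k^{i,a}=X_k^{i,f}+K_k(P_k^N)\,(Y_k-H_k\,X_k^{i,f}-V_k^i)\ ,\tag{1}$$

where $P_k^N$ is the covariance matrix of the distribution $\frac1N\sum_{i=1}^N\delta_{X_k^{i,f}}$, and

$$K_k(P)=P\,H_k^*\,(H_k\,P\,H_k^*+R_k)^{-1}\ .$$

The observations are treated as constants, so that all randomness comes from the simulation. The limiting process starts from $\bar X_0^f=X_0^{1,f}$ and satisfies

$$\bar X_k^{f}=f_k(\bar X_{k-1}^{a})+W_k^1\ ,\qquad \bar X_k^{a}=\bar X_k^{f}+K_k(\bar P_k)\,(Y_k-H_k\,\bar X_k^{f}-V_k^1)\ ,\tag{2}$$

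where $\bar P_k$ is the covariance matrix of $\bar X_k^f$, whose existence will be part of the proof. With $\bullet$ standing for $f$ or $a$, let $\bar\mu_k^\bullet$ be the distribution of $\bar X_k^\bullet$. The problem is to show that $\frac1N\sum_{i=1}^N\phi(X_k^{i,\bullet})$ converges to $\bar\mu_k^\bullet(\phi)$, where $\mu(\phi)$ denotes $\int\phi\,d\mu$.

### 1.2 EnKF as a deterministic transformation of one sample

Fix an arbitrary horizon $n$, and attach to element $i$ the label

$$U^i=(W_1^i,\cdots,W_n^i,V_0^i,\cdots,V_n^i)\ .$$

Let $E$ be the Euclidean space of pairs $z=(x,u)$, with $x\in\mathbb R^m$ and $u=(w_1,\cdots,w_n,v_0,\cdots,v_n)$. For $k\le n$, set

$$\nu_k^{N,\bullet}=\frac1N\sum_{i=1}^N\delta_{(X_k^{i,\bullet},\,U^i)}\qquad\text{and}\qquad\bar\nu_k^\bullet=\text{distribution of }(\bar X_k^\bullet,U^1)\ .$$

On $E$, the forecast step and the analysis step with a given gain $K$ are the deterministic maps

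$$F_k(z)=(f_k(x)+w_k,\ u)\qquad\text{and}\qquad G_k^K(z)=(x+K\,(Y_k-H_k\,x-v_k),\ u)\ .$$

Let $P(\nu)$ be the covariance matrix of $x$ under $\nu$. By (1) and (2), the empirical distributions $\nu_k^{N,\bullet}$ and the limiting distributions $\bar\nu_k^\bullet$ obey the *same* recursion

$$\nu_k^f(\phi)=\nu_{k-1}^a(\phi\circ F_k)\ ,\qquad\nu_k^a(\phi)=\nu_k^f(\phi\circ G_k^K)\quad\text{with}\quad K=K_k(P(\nu_k^f))\ .\tag{3}$$

Only the starting points differ: $\nu_0^{N,f}$ is the empirical distribution of an i.i.d. sample from $\bar\nu_0^f$. It is therefore enough to show that (3) preserves convergence. Section 2 sets up the notion of convergence, Section 3 treats the analysis step, and Section 4 contains the induction and the two theorems. Section 5 compares the argument with the original one.

Below, $C$ is a deterministic constant which may change from line to line, and which depends neither on $N$ nor on the points $z,z'$.

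## 2 Test functions, and negligible sequences

Say that a map $g$ between Euclidean spaces has *order* $r$, for a real $r\ge1$, if

$$|g(z)-g(z')|\le C\,|z-z'|\,(1+|z|+|z'|)^{r-1}\qquad\text{for all }z,z'.\tag{4}$$

It is equivalent to use $1+|z|^{r-1}+|z'|^{r-1}$ as the last factor, so the two assumptions of [12] read as follows.

**Assumption A** Each $f_k$ has order $1$, i.e. is globally Lipschitz.

**Assumption B** Each $f_k$ has order $s+1$ for some $s\ge0$.

The function $\psi_r(z)=(1+|z|)^r$ has order $r$, by the mean value theorem. A map $g$ of order $r$ also has every larger order, and taking $z'=0$ gives $|g|\le C\,\psi_r$. If moreover $h$ has order $t$, then $g\circ h$ has order $r\,t$: indeed, with $\rho=1+|z|+|z'|$,

$$|g(h(z))-g(h(z'))|\le C\,|z-z'|\,\rho^{t-1}\,\rho^{t\,(r-1)}=C\,|z-z'|\,\rho^{r\,t-1}\ .$$

We work in two settings at once. Each specifies a class of real *test functions* on $E$ and a class of *negligible* sequences $(e_N)$ of real random variables.

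- **Setting A.** Assumption A holds and $\eta_0$ has a finite $p$–th moment, for some $p\ge2$. Test functions are the functions of order $p$. Negligible means that $e_N\to0$ almost surely.
- **Setting B.** Assumption B holds and all moments of $\eta_0$ are finite. Test functions are the functions having some finite order. Negligible means that $\sup_N\sqrt N\,\|e_N\|_{\mathbb L^q}<\infty$ for every $1\le q<\infty$.

The following properties hold in both settings.

**(T)** The functions $x_j$ and $x_j\,x_l$ are test functions. If $\phi$ is a test function, so are $\phi\circ F_k$ and $\phi\circ G_k^K$, for any deterministic $K$.

This follows from the composition rule, since $F_k$ has the same order as $f_k$, and $G_k^K$ is affine.

**(N)** Linear combinations and products of negligible sequences are negligible, and so is a sequence bounded in absolute value by a negligible one.

For products in Setting B, use $\|e_N\,e_N'\|_{\mathbb L^q}\le\|e_N\|_{\mathbb L^{2q}}\,\|e_N'\|_{\mathbb L^{2q}}$. The rest is immediate.

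For a constant $a$, write $a_N\approx a$ if $a_N-a$ is negligible. By (N), such relations can be added and multiplied. For random empirical distributions $\nu^N$ and a deterministic probability distribution $\nu$ on $E$, write

$$\nu^N\approx\nu\qquad\text{if every test function $\phi$ is $\nu$–integrable and satisfies }\nu^N(\phi)\approx\nu(\phi)\ .$$

## 3 Control of the analysis step

The time index $k$ is omitted in this section.

**Lemma 3.1** *Let $\nu^N\approx\nu$, in either setting. Then $P=P(\nu)$ exists. With $P^N=P(\nu^N)$, $K^N=K(P^N)$ and $\bar K=K(P)$, every test function $\phi$ satisfies*

$$\nu^N(\phi\circ G^{K^N})\approx\nu(\phi\circ G^{\bar K})\ .$$

PROOF. The entries of $P(\nu)$ are $\nu(x_j\,x_l)-\nu(x_j)\,\nu(x_l)$. Hence, by (T) and (N), $P$ exists and $\|P^N-P\|$ is negligible. Set $S^N=H\,P^N H^*+R$. The definition of the gain gives

$$K^N S^N=P^N H^*\qquad\text{and}\qquad\bar K\,S^N=P\,H^*+\bar K\,H\,(P^N-P)\,H^*\ ,$$

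and subtracting,

$$K^N-\bar K=(I-\bar K\,H)\,(P^N-P)\,H^*\,(S^N)^{-1}\ .\tag{5}$$

Since $S^N\ge R$, we have $\|(S^N)^{-1}\|\le\|R^{-1}\|$, so that $\varepsilon_N=\|K^N-\bar K\|$ is negligible.

Let $\phi$ have order $r$, where $r=p$ in Setting A. In both settings, $\psi_r$ is then a test function. For every $z\in E$,

$$|G^{K^N}(z)-G^{\bar K}(z)|\le C\,\varepsilon_N\,(1+|z|)\qquad\text{and}\qquad|G^{\bar K}(z)|\le C\,(1+|z|)\ ,$$

so that (4) yields

$$|\phi\circ G^{K^N}-\phi\circ G^{\bar K}|\le C\,\varepsilon_N\,(1+\varepsilon_N)^{r-1}\,\psi_r\ .$$

This holds at every point and for every realization, so it can be integrated against $\nu^N$, regardless of the dependence between $K^N$ and $\nu^N$. Therefore

$$|\nu^N(\phi\circ G^{K^N})-\nu^N(\phi\circ G^{\bar K})|\le C\,\varepsilon_N\,(1+\varepsilon_N)^{\lceil r\rceil}\,\nu^N(\psi_r)\ .\tag{6}$$

The right–hand side is negligible, by multiplying the relations $\varepsilon_N\approx0$, $1+\varepsilon_N\approx1$ and $\nu^N(\psi_r)\approx\nu(\psi_r)$. Finally, $\nu^N(\phi\circ G^{\bar K})\approx\nu(\phi\circ G^{\bar K})$, because $\phi\circ G^{\bar K}$ is a test function by (T). □

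## 4 Convergence of the ensemble Kalman filter

**Proposition 4.1** *In either setting, the process (2) is well defined, and $\nu_k^{N,\bullet}\approx\bar\nu_k^\bullet$ for $0\le k\le n$.*

PROOF (by induction). Initially, for a test function $\phi$, the random variables

$$\xi_i=\phi(X_0^{i,f},U^i)-\bar\nu_0^f(\phi)$$

are i.i.d. and centered. In Setting A they are integrable, since $|\phi|\le C\,\psi_p$, and their average is negligible by the strong law of large numbers. In Setting B they have all moments. For an integer $j\ge1$, a term in the expansion of $\mathbb E(\xi_1+\cdots+\xi_N)^{2j}$ vanishes if some index occurs exactly once. The other terms involve at most $j$ distinct indices, so there are at most $j^{2j}N^j$ of them, each bounded by $\mathbb E\,\xi_1^{2j}$. The average is thus bounded by $C/\sqrt N$ in $\mathbb L^{2j}$, and is again negligible. Hence $\nu_0^{N,f}\approx\bar\nu_0^f$.

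If $\nu_k^{N,f}\approx\bar\nu_k^f$, then $\bar P_k$ exists and $\nu_k^{N,a}\approx\bar\nu_k^a$, by (3) and Lemma 3.1. If $\nu_k^{N,a}\approx\bar\nu_k^a$ and $k<n$, then $\nu_{k+1}^{N,f}\approx\bar\nu_{k+1}^f$, by (3) and (T). In both steps, the integrability of test functions is inherited through (3) and (T). □

The next two statements are Theorems 5.1 and 5.2 of [12]. In both, $k\ge0$ is arbitrary, $\bullet$ is $f$ or $a$, and $\phi:\mathbb R^m\to\mathbb R$ satisfies

$$|\phi(x)-\phi(x')|\le L\,|x-x'|\,(1+|x|^\sigma+|x'|^\sigma)$$

for some $L,\sigma\ge0$ and all $x,x'$. Take $n\ge k$. Seen as a function of $z=(x,u)$, $\phi$ has order $\sigma+1$, and the error is

$$e_N=\frac1N\sum_{i=1}^N\phi(X_k^{i,\bullet})-\bar\mu_k^\bullet(\phi)=\nu_k^{N,\bullet}(\phi)-\bar\nu_k^\bullet(\phi)\ .$$

### 4.1 Almost sure convergence

**Theorem 4.2** *Suppose either that Assumption A holds and $\mathbb E|X_0|^p<\infty$ for some $p\ge\max(2,\sigma+1)$, or that Assumption B holds and all moments of $X_0$ are finite. Then, as $N\uparrow\infty$,*

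$$\frac1N\sum_{i=1}^N\phi(X_k^{i,\bullet})\longrightarrow\int_{\mathbb R^m}\phi(x)\,\bar\mu_k^\bullet(dx)\qquad\textit{almost surely.}$$

PROOF. The two cases are Settings A and B. In each, $\phi$ is a test function, so $e_N$ is negligible by Proposition 4.1. In Setting A this is the claim. In Setting B it gives $\mathbb E\sum_Ne_N^4\le C\sum_NN^{-2}<\infty$, so $e_N\to0$ almost surely. □

### 4.2 Rate of convergence in $\mathbb L^p$

**Theorem 4.3** *Suppose that Assumption B holds and all moments of $X_0$ are finite. Then, for every $0<p<\infty$,*

$$\sup_{N\ge1}\sqrt N\,\Big(\mathbb E\Big|\frac1N\sum_{i=1}^N\phi(X_k^{i,\bullet})-\int_{\mathbb R^m}\phi(x)\,\bar\mu_k^\bullet(dx)\Big|^p\Big)^{1/p}<\infty\ .$$

PROOF. By Proposition 4.1, $e_N$ is negligible in Setting B. This is the claim for $p\ge1$, and smaller $p$ follow from the Jensen inequality. □

## 5 Conclusion and perspectives

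Of the proof in [12], the argument above keeps the identity (5). The other intermediate results are no longer needed, for three reasons.

- Moments and covariances are obtained from integrals of test functions, so the induction hypothesis already controls them, for the ensemble as well as for the limit. This replaces the a priori moment estimates and the two covariance lemmas [12, Proposition 2.3, Lemmas 3.2 and 3.3].
- Inequality (6) compares two gains on the *same* ensemble, during one step. No distance between two particle systems has to be propagated in time and then converted into a bound on test functions. This replaces Section 4 of [12] and the estimates in its Section 5.
- The noises are part of the initial sample, so sampling error is estimated only once, at time $0$, for i.i.d. variables. After that only (N) is used, and the two modes of convergence share one induction.

The Gaussian distribution of the noises was used only through their moments. The proof is unchanged if they have finite $p$–th moments in Setting A, or finite moments of all orders in Setting B; non–Gaussian models were already considered in [11].

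The coupling method yields some information that we have not derived, namely bounds on individual elements [12] and explicit dependence of the constants on moments [3]. As in [12], our constants depend on the time horizon. Bounds that are uniform in time would call for a stability property of the recursion (3).
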